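\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\diag}{\mathrm{diag}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\simplex}{\mathcal{S}^{d-1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Filtering in strong noise: a short proof]{A short proof of the strong noise asymptotics for filtering of Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Chigansky's theorems on the filter of a finite state Markov chain in strong noise: the Gaussian fluctuations of the conditional measure and the asymptotics of the MMSE and MAP errors. The Bayes recursion is written without its denominator, and the steady state results follow by applying one geometric series bound twice. For the MMSE, finiteness of the Fisher information replaces the original integrability conditions.
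\end{abstract}
\maketitle

\section{Introduction}

Let $X=(X_n)_{n\ge0}$ be a Markov chain on $\mathbb S=\{a_1,\dots,a_d\}\subset\Real$, $d\ge2$, with transition matrix $\Lambda$ and initial distribution $\nu$. It is observed through
\begin{equation}\label{Y}
Y_n=h(X_n)+\sigma\xi_n,\quad n\ge1,
\end{equation}
where the $\xi_n$ are i.i.d.\ with density $g$ and independent of $X$. Functions and measures on $\mathbb S$ are treated as column vectors, so that $h_i=h(a_i)$ and $\eta(h)=\eta^*h$, the star denoting transposition. We write $\simplex$ for the set of probability vectors, $\one$ for the vector of ones, $|\cdot|$ for the $\ell_1$-norm and the induced matrix norm, and $\|\cdot\|_r=(\E|\cdot|^r)^{1/r}$.

The law of $X_n$ is $\nu_n=\Lambda^{*n}\nu$. Its conditional law $\pi^\sigma_n$, given $Y_1,\dots,Y_n$, is computed from $\pi^\sigma_0=\nu$ by the Bayes recursion
\begin{equation}\label{filt}
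\pi^\sigma_n=\frac{\diag(p_n)\gamma_n}{p_n^*\gamma_n},\qquad
p_n=\Lambda^*\pi^\sigma_{n-1},\quad
\gamma_n(i)=g\Big(\frac{Y_n-h_i}{\sigma}\Big).
\end{equation}
The smallest mean square error and the smallest probability of error in estimating $X_n$ are
$$
\mathcal E^\sigma_n=\E\big(X_n-\pi^\sigma_n(a)\big)^2
\quad\text{and}\quad
\mathcal P^\sigma_n=1-\E\max_i\pi^\sigma_n(i),
$$
where $a=(a_1,\dots,a_d)^*$.

The chain is called ergodic if some power of $\Lambda$ has only positive entries, and then $\nu_n$ tends to the invariant distribution $\mu$. The steady state of the filter is described by an invariant measure $\M^\sigma_\pi$ of the Markov process $\pi^\sigma$ and by the limits $\mathcal E^\sigma$, $\mathcal P^\sigma$ of the errors as $n\to\infty$. Uniqueness of the measure and existence of the limits are treated in \cite{Ch,Ch2,CvH}. We will not need these facts: below, $\M^\sigma_\pi$ may be \emph{any} invariant probability measure, and $\mathcal E^\sigma$, $\mathcal P^\sigma$ \emph{any} limit points of the corresponding sequences.

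In general the steady state errors can only be found asymptotically. For slowly switching chains this was done by R.~Khasminskii and O.~Zeitouni \cite{KZ} and by G.~Golubev \cite{Gol}. For weak stationary signals with small information rate, see M.~Pinsker and V.~Prelov \cite{PP}. The limit $\sigma\to\infty$ in \eqref{Y} was determined by P.~Chigansky \cite{C}, whose proof is the only one we know of. It starts from the stationary version of $(X,\pi^\sigma)$, shows that the filter tends to $\mu$ in probability, and studies a Lyapunov recursion for its deviation from an auxiliary linear process. The main work is a second order expansion of the quotient \eqref{filt}, whose terms are dominated by means of special conditions on $g$, $g'$ and $g''$.

Here the quotient is never expanded. Clearing the denominator turns \eqref{filt} into the exact equation
\begin{equation}\label{key}
\pi^\sigma_n=\Lambda^*\pi^\sigma_{n-1}+\sigma^{-1}\big(\diag(p_n)-\pi^\sigma_np_n^*\big)w^\sigma_n,
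\qquad
w^\sigma_n:=\sigma\Big(\frac{\gamma_n}{\max_j\gamma_n(j)}-\one\Big).
\end{equation}
The equation is implicit, but the matrix in it is bounded whatever $\pi^\sigma_n$ is, and the input $w^\sigma_n$ does not involve the filter. Summing a geometric series gives $\pi^\sigma_n-\mu=O(1/\sigma)$ for large $n$. Hence the matrix is nearly constant, and summing the same series again identifies the limit. This handles all moments at once and uses only one derivative of $g$.

The ingredients have the following origins. Equation \eqref{key} is a rearrangement of the representation of the Bayes update by a selection kernel, familiar from P.~Del Moral's work on particle methods (see \cite{DM} and \cite[Section 3.1]{DDJ}). Taking a root of the density, as in Lemma \ref{lemw}, is the device of H\'ajek and Le Cam (cf.\ \cite[Lemma 7.6]{vdV}). From \cite{C} we keep the comparison with a linear recursion that is stable on zero-sum vectors, the Chebyshev bound at the end of Section \ref{sec3}, and the outline of the continuous time argument. No result of \cite{C} is used. Section \ref{sec2} states the theorems, and Sections \ref{sec3} and \ref{sec4} contain the proofs.

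\section{Main results}\label{sec2}

\subsection{Discrete time}
Put
$$
\Gamma(x)=\diag(x)-xx^*,\qquad s_n=-\frac{g'(\xi_n)}{g(\xi_n)},
$$
and, for an ergodic chain,
$$
v=\Gamma(\mu)h,\qquad \mathcal E^\infty=\mu(a^2)-\mu(a)^2,\qquad \mathcal P^\infty=1-\max_i\mu_i .
$$
The next three theorems contain Theorems 2.1, 2.2 and 2.4 of \cite{C}.

\begin{thm}\label{thm1}
Let $g$ be differentiable. Then for each $n\ge0$, almost surely, $\pi^\sigma_n\to\nu_n$ and $\sigma(\pi^\sigma_n-\nu_n)\to Z_n$ as $\sigma\to\infty$, where
$$
Z_n=\Lambda^*Z_{n-1}+\Gamma(\nu_n)h\,s_n,\quad Z_0=0.
$$
\end{thm}

\begin{thm}\label{thm2}
Let $X$ be ergodic, and let $g$ be positive and continuously differentiable with $I=\int (g')^2/g\,dx<\infty$. Then exactly one nonnegative definite matrix $P$ with $\sum_{i,j}P_{ij}=0$ satisfies
\begin{equation}\label{lyap}
P=\Lambda^*P\Lambda+I\,vv^*,
\end{equation}
and
\begin{equation}\label{mse}
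\lim_{\sigma\to\infty}\sigma^2\big(\mathcal E^\infty-\mathcal E^\sigma\big)=a^*Pa.
\end{equation}
\end{thm}

\begin{rem}
In \cite{C} it is also assumed that $g$, $g'$, $g''$ are bounded and that, for some $\delta>0$, the ratios
$$
\frac{g'(\xi_1)}{\min_{|u|\le\delta}g(\xi_1+u)}
\quad\text{and}\quad
\frac{\max_{|u|\le\delta}|g''(\xi_1+u)|}{\min_{|u|\le\delta}g(\xi_1+u)}
$$
are square integrable. The condition on the first ratio already implies $I<\infty$. The converse fails, for instance when $g(x)$ is proportional to $\exp(-e^{x^2})$.
\end{rem}

\begin{thm}\label{thm3}
Let $X$ be ergodic and $\xi_1$ standard Gaussian. Let $Z$ have the law $N(0,P)$, where $P$ solves \eqref{lyap} with $I=1$. Then
\begin{equation}\label{conc}
\lim_{\sigma\to\infty}\int_{\simplex}F\big(\sigma(\eta-\mu)\big)\M^\sigma_\pi(d\eta)=\E F(Z)
\end{equation}
for every continuous $F:\Real^d\to\Real$ of at most polynomial growth. Moreover, with $\mathcal J=\{i:\mu_i=\max_j\mu_j\}$,
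\begin{equation}\label{map}
\lim_{\sigma\to\infty}\sigma\big(\mathcal P^\infty-\mathcal P^\sigma\big)=\E\max_{j\in\mathcal J}Z(j),
\end{equation}
and if $\mathcal J$ has a single element, then
\begin{equation}\label{flat}
\lim_{\sigma\to\infty}\sigma^p\big(\mathcal P^\infty-\mathcal P^\sigma\big)=0\quad\text{for all }p\ge1.
\end{equation}
\end{thm}

\subsection{Continuous time}
Now let $\Lambda=(\lambda_{ij})$ be the intensity matrix of a chain $(X_t)_{t\ge0}$, so that $\nu_t=e^{\Lambda^*t}\nu$ and ergodicity means that $e^{\Lambda}$ has only positive entries. The observation is $Y_t=\int_0^th(X_u)du+\sigma B_t$, with a Brownian motion $B$ independent of $X$. The filter solves Wonham's equation \cite{W,LS}
\begin{equation}\label{W}
d\pi^\sigma_t=\Lambda^*\pi^\sigma_t\,dt+\sigma^{-1}\Gamma(\pi^\sigma_t)h\,d\bar B_t,\quad\pi^\sigma_0=\nu,
\end{equation}
in which the innovation $\bar B_t=\sigma^{-1}\big(Y_t-\int_0^t\pi^\sigma_u(h)du\big)$ is a standard Brownian motion. The remaining notation is unchanged. The following is Theorem 2.6 of \cite{C} and its consequences, with a rate added.

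\begin{thm}\label{thm4}
Let $Z_t$ be the Gaussian process defined by
$$
dZ_t=\Lambda^*Z_t\,dt+\Gamma(\nu_t)h\,d\bar B_t,\quad Z_0=0.
$$
For every $r\ge1$ there is a constant $C$ such that, for all $t\ge0$ and $\sigma>0$,
\begin{equation}\label{rate}
\|\pi^\sigma_t-\nu_t\|_r\le C\sqrt t/\sigma,\qquad
\|\sigma(\pi^\sigma_t-\nu_t)-Z_t\|_r\le Ct/\sigma .
\end{equation}
If $X$ is ergodic, exactly one nonnegative definite matrix $P$ with $\sum_{i,j}P_{ij}=0$ satisfies
\begin{equation}\label{clyap}
\Lambda^*P+P\Lambda+vv^*=0,
\end{equation}
and the assertions \eqref{mse}--\eqref{flat} hold with this $P$ and $Z\sim N(0,P)$.
\end{thm}

In \cite{C}, continuity of $F$ is required in discrete time but is not repeated in the continuous time statement. It has to be understood there as well, as the next example shows.

\begin{example}
Take $d=3$, $\lambda_{ij}=1/3$ for $i\ne j$, $h=(-1,0,1)^*$, and let $F$ be the indicator of $\{x_2=0\}$. Here $\mu$ is uniform and $P=hh^*/18$, so $\E F(Z)=1$. By the occupation times formula \cite[Chapter VI]{RY}, the quadratic variation of a continuous semimartingale does not charge the set of times at which it equals a given constant. Applied to the $i$-th coordinate of the stationary solution of \eqref{W}, this gives
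$$
\M^\sigma_\pi\big(\eta_i=1/3,\ \eta(h)\ne h_i\big)=0 .
$$
For $i=2$ it says that $\{\eta_2=1/3\}\setminus\{\mu\}$ is a null set, and for $i=1$ it implies that $\{\mu\}$ is null. So the integral in \eqref{conc} is zero for all $\sigma$.
\end{example}

\section{Proofs in discrete time}\label{sec3}

Let $\HH=\{x\in\Real^d:\one^*x=0\}$. For $x,y\in\simplex$ set $\Gamma(x,y)=\diag(x)-yx^*$, so that $\Gamma(x,x)=\Gamma(x)$. The $j$-th column of this matrix is $x_j(e_j-y)$, where $e_j$ is the $j$-th unit vector. Hence $\Gamma(x,y)$ maps $\Real^d$ into $\HH$, and
\begin{equation}\label{Gam}
|\Gamma(x,y)|\le2,\qquad|\Gamma(x,y)-\Gamma(z)|\le2|x-z|+|y-z|,\quad z\in\simplex.
\end{equation}
The quotient \eqref{filt} is unchanged if $\gamma_n$ is replaced by the proportional vector $\one+w^\sigma_n/\sigma$. Thus
$$
\pi^\sigma_n\big(1+p_n^*w^\sigma_n/\sigma\big)=p_n+\diag(p_n)w^\sigma_n/\sigma,
$$
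which is \eqref{key}. We denote the matrix in \eqref{key} by $A^\sigma_n=\Gamma(p_n,\pi^\sigma_n)$.

\subsection{Proof of Theorem \ref{thm1}}
Almost surely $g(\xi_n)>0$ for all $n$. On this event
\begin{equation}\label{gam}
\gamma_n(i)=g\big(\xi_n+(h(X_n)-h_i)/\sigma\big)
\end{equation}
tends to $g(\xi_n)>0$, so any finite number of steps of \eqref{filt} is well defined for large $\sigma$. Also $\sigma(\gamma_n(i)-\gamma_n(j))\to(h_j-h_i)g'(\xi_n)$. Taking the minimum over $j$ and dividing by $\max_j\gamma_n(j)$, we get
\begin{equation}\label{wlim}
w^\sigma_n\xrightarrow[\sigma\to\infty]{}w_n:=hs_n-\one\max_j(h_js_n).
\end{equation}
Since $\Gamma(x)\one=0$, we have $\Gamma(x)w_n=\Gamma(x)hs_n$ for all $x\in\simplex$.

By \eqref{key},
$$
\sigma(\pi^\sigma_n-\nu_n)=\Lambda^*\sigma(\pi^\sigma_{n-1}-\nu_{n-1})+A^\sigma_nw^\sigma_n .
$$
The claim is trivial for $n=0$. If it holds for $n-1$, the right hand side stays bounded, so $\pi^\sigma_n\to\nu_n$. Then $A^\sigma_n\to\Gamma(\nu_n)$, and the right hand side tends to $Z_n$.\qed

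\subsection{Proof of Theorem \ref{thm2}}\label{sub2}
The two lemmas below also serve for Theorem \ref{thm3}. In both, $g$ is positive and continuously differentiable, and $\E|s_1|^r<\infty$ for a given $r\ge1$.

\begin{lem}\label{lemw}
As $\sigma\to\infty$, $\|w^\sigma_n-w_n\|_r\to0$ uniformly in $n$ and in the law of $X_0$.
\end{lem}

\begin{proof}
Condition on $X_n=a_k$. The conditional law of $(w^\sigma_n,w_n)$ depends only on $k$ and $\sigma$, so uniformity is automatic. Put $f=g^{1/r}$ and $b=\max_{i,j}|h_i-h_j|$, and note that $\int|f'|^rdx=r^{-r}\E|s_1|^r<\infty$. By \eqref{gam}, $m:=\max_j\gamma_n(j)\ge\gamma_n(k)=g(\xi_n)$. Since $1-t\le r(1-t^{1/r})$ on $[0,1]$,
$$
|w^\sigma_n(i)|\le r\sigma\,\frac{m^{1/r}-\gamma_n(i)^{1/r}}{m^{1/r}}
\le\frac{r}{f(\xi_n)}\int_{-b}^b|f'(\xi_n+u/\sigma)|\,du .
$$
Translations are continuous in $\LL^r(dx)$, so $\int_{-b}^b|f'(\cdot+u/\sigma)|du\to2b|f'|$ in that space. As $\xi_n$ has density $f^r$, this means that the right hand side above converges in $\LL^r(\P)$. Hence $|w^\sigma_n|^r$ is uniformly integrable along any sequence $\sigma\to\infty$, and \eqref{wlim} holds in $\LL^r(\P)$.
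\end{proof}

Suppose $X$ is ergodic, and let all entries of $\Lambda^q$ be at least $\alpha>0$. For $x\in\HH$ we have $|\Lambda^{*q}x|=|(\Lambda^{*q}-\alpha\one\one^*)x|\le(1-d\alpha)|x|$. Since $\Lambda^*$ preserves $\HH$, there are $c<\infty$ and $\rho\in(0,1)$ with
\begin{equation}\label{erg}
|\Lambda^{*k}x|\le c\rho^k|x|,\quad x\in\HH,\ k\ge0.
\end{equation}
Extend the i.i.d.\ sequence $\xi$ to all integer times and define
$$
V^\sigma_n=\sigma(\pi^\sigma_n-\mu),\qquad
\bar Z_n=\sum_{k\ge0}\Lambda^{*k}v\,s_{n-k}.
$$
The series converges in $\LL^r$ because $v\in\HH$, and the law of $\bar Z_n$ does not depend on $n$. We also allow $\pi^\sigma_0$ to be random. In that case $X_0$ is drawn from $\pi^\sigma_0$, and the noise is independent of $(\pi^\sigma_0,X)$.

\begin{lem}\label{lemmain}
If $X$ is ergodic, then for any choice of the initial conditions $\pi^\sigma_0$,
\begin{equation}\label{main}
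\delta_r(\sigma):=\varlimsup_{n\to\infty}\|V^\sigma_n-\bar Z_n\|_r\xrightarrow[\sigma\to\infty]{}0 .
\end{equation}
\end{lem}

\begin{proof}
Write $N(x)=\varlimsup_n\|x_n\|_r$. Suppose $x_n=\Lambda^*x_{n-1}+y_n$, where $x_0,y_1,y_2,\dots$ take values in $\HH$ and are bounded in $\LL^r$. By \eqref{erg}, $\|x_n\|_r\le c\rho^n\|x_0\|_r+\sum_{k=0}^{n-1}c\rho^k\|y_{n-k}\|_r$, so
\begin{equation}\label{geo}
N(x)\le KN(y),\qquad K=c/(1-\rho).
\end{equation}
By \eqref{key} and the definition of $\bar Z$,
$$
V^\sigma_n=\Lambda^*V^\sigma_{n-1}+A^\sigma_nw^\sigma_n,\qquad
\bar Z_n=\Lambda^*\bar Z_{n-1}+\Gamma(\mu)w_n .
$$
First apply \eqref{geo} to $V^\sigma$. This gives $N(V^\sigma)\le2KN(w^\sigma)$, which stays bounded as $\sigma\to\infty$ by Lemma \ref{lemw}. Since $|p_n-\mu|\le|\pi^\sigma_{n-1}-\mu|$, \eqref{Gam} yields
$$
N\big(A^\sigma-\Gamma(\mu)\big)\le3N(V^\sigma)/\sigma\to0 .
$$
Next apply \eqref{geo} to $V^\sigma-\bar Z$, for which $y_n=A^\sigma_n(w^\sigma_n-w_n)+(A^\sigma_n-\Gamma(\mu))w_n$. For any $L>0$,
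$$
\delta_r(\sigma)\le K\Big(2N(w^\sigma-w)+L\,N\big(A^\sigma-\Gamma(\mu)\big)+4\big\|w_1\one_{\{|w_1|>L\}}\big\|_r\Big).
$$
Let $\sigma\to\infty$ and then $L\to\infty$.
\end{proof}

To prove the theorem, take $r=2$ and $P=\E\bar Z_0\bar Z_0^*$. We have $\E s_1^2=I$, and $\E s_1=-\int g'dx=0$ because $g$ and $g'$ are integrable. The two terms in $\bar Z_1=\Lambda^*\bar Z_0+vs_1$ are independent, so $P$ solves \eqref{lyap}. Also $\one^*P\one=0$, as $\bar Z_0\in\HH$. Any nonnegative definite matrix whose entries sum to zero annihilates $\one$ and so has its columns in $\HH$. The difference $D$ of two such solutions therefore satisfies $D=\Lambda^{*n}D\Lambda^n\to0$ by \eqref{erg}, which proves uniqueness.

By the orthogonality property of conditional expectation,
$$
\mathcal E^\sigma_n=\E\big(X_n-\mu(a)\big)^2-\sigma^{-2}\|a^*V^\sigma_n\|_2^2,
$$
and the first term on the right tends to $\mathcal E^\infty$ as $n\to\infty$. Since $\|a^*\bar Z_n\|_2^2=a^*Pa$ for all $n$, the triangle inequality gives
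$$
\Big|\sigma\sqrt{\mathcal E^\infty-\mathcal E^\sigma}-\sqrt{a^*Pa}\Big|\le|a|\,\delta_2(\sigma),
$$
and \eqref{mse} follows from \eqref{main}.\qed

\subsection{Proof of Theorem \ref{thm3}}\label{sub3}
Now $s_n=\xi_n$. Hence \eqref{main} holds for every $r$, and each $\bar Z_n$ has the law of $Z$.

Let $|F(x)|\le C(1+|x|^r)$ with $r\ge1$, and draw $\pi^\sigma_0$ from $\M^\sigma_\pi$. The integral in \eqref{conc} then equals $\E F(V^\sigma_n)$ for every $n$. Choose $n=n(\sigma)$ with $\|V^\sigma_n-\bar Z_n\|_{2r}\le\delta_{2r}(\sigma)+1/\sigma$. As $\sigma\to\infty$, the variables $F(V^\sigma_{n(\sigma)})$ converge in law to $F(Z)$ and stay bounded in $\LL^2$. This proves \eqref{conc}.

Return to $\pi^\sigma_0=\nu$ and label the states so that $1\in\mathcal J$. Then
$$
\sigma(\mathcal P^\infty-\mathcal P^\sigma_n)=\E\Phi_\sigma(V^\sigma_n),\qquad
\Phi_\sigma(x):=\max_i\big(x_i-\sigma(\mu_1-\mu_i)\big).
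$$
The function $\Phi_\sigma$ is $1$-Lipschitz, so $\sigma(\mathcal P^\infty-\mathcal P^\sigma)$ is within $\delta_1(\sigma)$ of $\E\Phi_\sigma(Z)$. Since $|\Phi_\sigma(Z)|\le|Z|$ and $\Phi_\sigma(Z)\to\max_{j\in\mathcal J}Z(j)$, we obtain \eqref{map}.

Finally, let $\mathcal J=\{1\}$ and $\kappa=\min_{i\ne1}(\mu_1-\mu_i)$. The first entry of $\pi^\sigma_n$ is its largest whenever $|\pi^\sigma_n-\mu|<\kappa$, so
$$
0\le\E\max_i\pi^\sigma_n(i)-\nu_n(1)\le\P\big(|V^\sigma_n|\ge\kappa\sigma\big)\le(\kappa\sigma)^{-r}\|V^\sigma_n\|_r^r .
$$
Letting $n\to\infty$ gives $0\le\mathcal P^\infty-\mathcal P^\sigma\le(\kappa\sigma)^{-r}\big(\|Z\|_r+\delta_r(\sigma)\big)^r$. Taking $r>p$ proves \eqref{flat}.\qed

\section{Proofs in continuous time}\label{sec4}

Equation \eqref{W} already has the form of \eqref{key}, so only a substitute for \eqref{geo} is needed.

\subsection{Proof of Theorem \ref{thm4}}
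It is enough to consider $r\ge2$. The constants $C$ below do not depend on $t$ or $\sigma$. Let $\beta(t)\le1$ be the norm of $e^{\Lambda^*t}$ on $\HH$. Suppose $dx_t=\Lambda^*x_tdt+y_td\bar B_t$, where $x_0$ and $y_t$ take values in $\HH$ and $y$ is bounded, continuous and adapted. Then $x_t=e^{\Lambda^*t}x_0+\int_0^te^{\Lambda^*(t-u)}y_u\,d\bar B_u$. For fixed $t$, apply to each coordinate the Burkholder--Davis--Gundy inequality $\|\int_0^t\varphi_u\,d\bar B_u\|_r\le C_r\|\int_0^t\varphi_u^2du\|_{r/2}^{1/2}$ (see \cite[Chapter IV]{RY}), followed by Minkowski's inequality. The result is
\begin{equation}\label{cgeo}
\|x_t\|_r\le\beta(t)\|x_0\|_r+C\Big(\int_0^t\beta(t-u)^2\|y_u\|_r^2\,du\Big)^{1/2}.
\end{equation}

For $x_t=U_t:=\sigma(\pi^\sigma_t-\nu_t)$ we have $x_0=0$ and $|y_t|=|\Gamma(\pi^\sigma_t)h|\le2|h|$, so $\|U_t\|_r\le C\sqrt t$. For $x_t=U_t-Z_t$, \eqref{Gam} gives $|y_t|\le3|h||U_t|/\sigma$, so $\|U_t-Z_t\|_r\le Ct/\sigma$. This proves \eqref{rate}.

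Let $X$ be ergodic. By \eqref{erg} for the matrix $e^\Lambda$, the function $\beta$ decays exponentially. Set
$$
P=\int_0^\infty e^{\Lambda^*t}vv^*e^{\Lambda t}dt .
$$
This matrix is nonnegative definite and $P\one=0$. Integrating the derivative of the integrand gives \eqref{clyap}. If $D$ is the difference of two solutions in the stated class, its columns lie in $\HH$. Then $e^{\Lambda^*t}De^{\Lambda t}$ is constant in $t$ and tends to zero, so $D=0$.

Extend $\bar B$ to negative times by an independent Brownian motion and put
$$
V^\sigma_t=\sigma(\pi^\sigma_t-\mu),\qquad
\bar Z_t=\int_{-\infty}^te^{\Lambda^*(t-u)}v\,d\bar B_u\sim N(0,P),
$$
where $\pi^\sigma_0$ may again be random. Applied to $V^\sigma$, \eqref{cgeo} gives $\varlimsup_t\|V^\sigma_t\|_r\le C$. Applied to $V^\sigma-\bar Z$, for which $|y_t|\le3|h||V^\sigma_t|/\sigma$, it then gives
$$
\varlimsup_{t\to\infty}\|V^\sigma_t-\bar Z_t\|_r\le C/\sigma .
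$$
This is \eqref{main} for every $r$. In Sections \ref{sub2} and \ref{sub3}, the assertions \eqref{mse}--\eqref{flat} were deduced from \eqref{main}, the law of $\bar Z_n$ and the convergence $\nu_n\to\mu$ alone. Those deductions apply word for word with $t$ in place of $n$.\qed

\end{document}
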